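# Undecidability of Temporal Difference-based Adaptive Policies with Exact Linear Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a lookup table, the temporal difference-based adaptive policy is average optimal under the minorization condition. We replace the table by a linear architecture that represents every value function exactly, and show that the performance of the policy becomes undecidable. On one fixed finite Markov decision process with positive transition probabilities, and with one fixed architecture, the stochastic learning algorithm simulates a universal computer. With probability close to one, it attains the optimal average reward if and only if the computation coded in its initial values halts. The convergence of linear SARSA is undecidable in the same sense.

**Keywords:** adaptive Markov decision processes, temporal difference method, minorization condition, linear architecture, undecidability.

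## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [11] control an unknown Markov decision process (MDP) by learning its values from temporal differences (TD) and acting greedily, apart from vanishing forced exploration. They prove that this policy is average optimal under a minorization condition. Their values are stored in a table, whereas the purpose of neuro-dynamic programming [4] is to replace the table by a parametric architecture. One would therefore like a criterion that tells when the policy survives this replacement.

For a fixed policy, linear TD learning converges [15]. When the policy follows the estimates, convergence to a region is known [10, 18], as is convergence to a point if the policy depends weakly enough on the estimates [13]. There are examples of chattering, multiple limits and convergence to poor policies [4, 9, 12, 17]. Cycles have recently been found for coarse valuations [8] and for Monte Carlo policy iteration [7]. Describing the behaviour of linear TD control in general is a long-standing open problem (cf. [18]).

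In this paper we show that no algorithm can predict this behaviour (Theorem 1 and Corollary 1). This holds even when the usual causes of failure are absent. The architecture has no approximation error, the data are on-policy, and all transition probabilities are positive. The mean dynamics are bounded, and their only rest point is the optimal value function, which is locally attracting. The result concerns the stochastic algorithm itself, including the estimation of the model and the forced exploration. It carries over to linear SARSA (Theorem 2).

Several ideas are borrowed. Machines were simulated by piecewise constant and clocked flows in [3, 6], and by deterministic learning dynamics in games in [1]. Our oscillator is a clock of the classical kind [2]. Lemma 1 adapts the basic inequality of [15], and Lemma 3 is a quantitative form of the ODE method (cf. [5]). What is new is to realize a computer within the constraints of greedy on-policy learning, and to keep it correct forever under sampling noise.

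Let $S$ be a set of $N$ states with finite action sets $A(i)$, and let $r$ be the reward function. Let $\mathbb Q_\delta$ be the set of transition laws with all $q_{ij}(a)\ge\delta>0$. For $q\in\mathbb Q_\delta$ put
$$p_{ij}(a)=q_{ij}(a)-\delta,\qquad p(i,a)v=\sum_jp_{ij}(a)v(j).$$
The equation
$$h(i)=\max_a\{r(i,a)+p(i,a)h\}\tag{1}$$
has a unique solution, and the optimal average reward is $\psi^*=\delta\sum_jh(j)$ (cf. [11]). We call an action *optimal* if its gap $D(i,a)=h(i)-r(i,a)-p(i,a)h$ is zero.

Denote the state and action at stage $t$ by $X_t,\Delta_t$. It is convenient to number the stages from an integer $t_0$. By the martingale law of large numbers, every policy satisfies, with probability 1,
$$\bar r_T:=\frac1T\sum_{t<T}r(X_t,\Delta_t)=\psi^*-\frac1T\sum_{t<T}D(X_t,\Delta_t)+o(1).\tag{2}$$
The expected average reward of the policy is $\psi=\liminf_TE\,\bar r_T$. We write $e_i$ for the unit vectors and $|\cdot|$ for the Euclidean norm.

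A linear architecture represents values as combinations of the columns of a matrix $\Phi$. It is *exact* if $\Phi$ has rank $N$, that is, if $\Gamma=\Phi\Phi^{\top}$ is positive definite. Every rational positive definite $\Gamma$ comes from a rational $\Phi$, by the $LDL^\top$ factorization and the four-square theorem. Written in terms of the values, the usual TD update of the weights gives the following algorithm.

**Algorithm $(\Gamma)$.** Given $t_0$ and $v_{t_0}$, put $\gamma_t=1/t$ and $\varepsilon_t=t^{-1/3}$. At stage $t\ge t_0$:

1. Let $\tilde q^{\,t}$ be the empirical transition law, defined arbitrarily at unobserved pairs. Find an action maximizing $r(X_t,a)+\sum_j\tilde q^{\,t}_{X_tj}(a)v_t(j)$.
2. Take this greedy action, except that with probability $\varepsilon_t$ another action, if there is one, is chosen uniformly.
3. Observe $X_{t+1}$ and set
$$v_{t+1}=v_t+\gamma_t\Big(r(X_t,\Delta_t)+v_t(X_{t+1})-\delta\sum_jv_t(j)-v_t(X_t)\Big)\Gamma e_{X_t}.\tag{3}$$

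For $\Gamma=I$ and $v_{t_0}=0$ this is Algorithm $(*)$ of [11], with sequences satisfying their Condition $(*)$.

Section 2 reduces the algorithm to a perturbed differential equation and builds a switching system that computes. Section 3 contains the construction and the theorems. Section 4 gives a three-state example.

## 2 Preliminary lemmas

For a randomized stationary policy $\xi$, define its *flow* $\nu=\nu_\xi$ by
$$\nu(j)=1+\sum_{i,a}\nu(i)\xi(a|i)p_{ij}(a).\tag{4}$$
Then $\delta\nu$ is the stationary distribution. Put
$$B_\xi v(i)=\nu(i)\sum_a\xi(a|i)\big(r(i,a)+p(i,a)v-v(i)\big),\qquad H=24\,\delta\,\Gamma .$$

A *$\zeta$-path* is a bounded Lipschitz function $u:[0,\infty)\to\mathbb R^S$, together with a measurable family of policies $\xi_\tau$, such that for almost every $\tau$:

- $|\dot u-HB_{\xi_\tau}u|\le\zeta e^{-3\tau}$;
- every action with $\xi_\tau(a|i)>0$ maximizes $r(i,a)+p(i,a)u(\tau)$ to within $\zeta e^{-3\tau}$.

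We say that such an action is *used* at time $\tau$.

**Lemma 1.** *For all $\xi$ and $v$,*
$$\langle v-h,B_\xi v\rangle\le-\tfrac12|v-h|^2+\delta^{-1}|v-h|\max\{D(i,a):\xi(a|i)>0\}.$$

*Proof.* Put $\bar v=v-h$. Then $r(i,a)+p(i,a)v-v(i)=p(i,a)\bar v-\bar v(i)-D(i,a)$. By (4),
$$\sum_{i,a,j}\nu(i)\xi(a|i)p_{ij}(a)\bar v(i)\bar v(j)\le\tfrac12\sum_i\nu(i)\bar v(i)^2+\tfrac12\sum_j(\nu(j)-1)\bar v(j)^2 .$$
Since $\sum_i\nu(i)=1/\delta$, the assertion follows. □

**Lemma 2.** *If a $\zeta$-path uses only optimal actions on intervals of unbounded length, then $u(\tau)\to h$.*

*Proof.* Let $V=\langle u-h,H^{-1}(u-h)\rangle$. While only optimal actions are used, Lemma 1 gives $\dot V\le-cV+Ce^{-6\tau}$ for some $c,C>0$. As $V$ is bounded, it is arbitrarily small at arbitrarily late times. When $V$ is small and $\tau$ is large, only optimal actions can be used. So the inequality holds from some time on, and $V\to0$. □

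Put $t_{l+1}=t_l+\lceil t_l^{2/3}\rceil$ and $\tau(t)=\frac1{24}\log(t/t_1)$.

**Lemma 3.** *There is $C$, depending only on $q,\delta,\Gamma$ and a bound for $r$ and $v_{t_0}$, with the following property. If $t_0\ge C$, then with probability at least $1-C/t_0$ there is a $\zeta$-path with $\zeta=Ct_0^{-1/8}$ such that $|u(0)-v_{t_0}|\le\zeta$, $|v_t-u(\tau(t))|\to0$, and*
$$\sum_{t<T}I_{\{X_t=i,\Delta_t=a\}}=\delta\sum_{t_1\le t<T}\nu_{\xi_{\tau(t)}}(i)\,\xi_{\tau(t)}(a|i)+o(T)\quad\text{for all }i,a.\tag{5}$$

*Proof.* Consider a block $[t_l,t_{l+1})$, with first stage $t$ and length $\ell$. Let $N(i,a)$ and $N(i,a,j)$ count its state-action pairs and transitions. By Azuma's inequality, outside an event of probability $Ce^{-ct^{1/12}}$, the block contains at most $3t^{3/8}$ forced actions and
$$|N(i,a,j)-q_{ij}(a)N(i,a)|\le t^{3/8}\quad\text{for all }i,a,j.\tag{6}$$

Next let $t\ge t_1$ be any stage. At least $t^{2/3}/2$ stages precede it. At each of them except the first, every pair $(i,a)$ has conditional probability at least $\delta t^{-1/3}/|A(i)|$. By Chernoff's bound, every pair has therefore been observed at least $ct^{1/3}$ times, except with probability $Ce^{-ct^{1/3}}$. Hoeffding's inequality and a union bound over the sample size then give
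$$\max_{i,a,j}|\tilde q^{\,t}_{ij}(a)-q_{ij}(a)|\le t^{-1/8},\tag{7}$$
except with probability $Cte^{-ct^{1/12}}$. All these exceptional probabilities sum to at most $C/t_0$. We work outside the exceptional events.

In a block with $l\ge1$, let $N'(i,a)$ count the greedy choices and put $N'(i)=\sum_aN'(i,a)$. Summing (6) gives
$$N'(j)=\delta\ell+\sum_{i,a}N'(i,a)p_{ij}(a)+O(t^{3/8}).$$
In particular $N'(j)>0$. Assign to the block the policy $\xi(a|i)=N'(i,a)/N'(i)$. The rows of $p$ sum to $1-N\delta<1$, so comparison with (4) gives
$$N(i,a)=\delta\ell\,\nu_\xi(i)\xi(a|i)+O(t^{3/8}).\tag{8}$$
This proves (5).

Within any block the iterate moves by $O(t^{-1/3}(1+|v_t|))$. Hence (3), (6) and (8) yield
$$v_{t+\ell}-v_t=\frac\ell t\Big(\delta\Gamma B_\xi v_t+O\big(t^{-1/8}(1+|v_t|)\big)\Big).$$
Let $u$ interpolate linearly the values $u(\tau(t_l))=v_{t_l}$, $l\ge1$. The block has $\tau$-length $\frac{\ell}{24t}(1+O(t^{-1/3}))$, and $t^{-1/8}=t_1^{-1/8}e^{-3\tau(t)}$. Together with (7), this gives both conditions for a $\zeta$-path with error $Ct_0^{-1/8}e^{-3\tau}(1+|u|)$.

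With $V$ as in Lemma 2 and $t_0$ large, Lemma 1 now gives $\dot V\le-\frac12|u-h|^2+C$. Thus $|u|\le C$, and the factor $1+|u|$ can be dropped. The remaining assertions follow from the bound on the movement within a block. □

We turn to computation. A *program* acts on counters $n\in\{0,1,2,\dots\}^d$ by
$$n\mapsto n+F(b(n)),\qquad b(n)_j=I_{\{n_j=0\}}.$$
Here $F:\{0,1\}^d\to\{-1,0,1\}^d$ satisfies $F_j(b)\ge0$ if $b_j=1$, and $F(b)=0$ if $b_1=0$. The program *halts on $n$* if the first counter is eventually positive. Put $\|n\|=\max_jn_j$.

There is a register machine whose halting problem is undecidable (Minsky [14]). Store its control state in additional 0–1 counters, with the first counter marking the halting state. This gives a program for which halting is undecidable, and we fix it from now on.

We simulate the program by a point $x=(R,\theta,Z_1,\dots,Z_{2d})$ moving in finitely many *modes*. Mode $\alpha$ has a linear *score* $y_\alpha(x)$ and a constant velocity $f_\alpha$. The point follows the mode of largest score.

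Put $\kappa=1/(400d)$. There are $2d$ instructions. Each tests a set $J$ of registers, obtains a pattern $b\in\{0,1\}^J$, and replaces a target register $Z$ by $\lambda Z+\lambda'R$. For $1\le j\le d$:

- instruction $j$ has $J=\{j\}$, target $Z_{d+j}$, $\lambda=1$ and $\lambda'=\kappa b_j$;
- instruction $d+j$ has $J=\{d+1,\dots,2d\}$, target $Z_j$, $\lambda=16\cdot2^{-F_j(b)}$ and $\lambda'=0$.

The modes are grouped into *phases* $k=0,\dots,m$, where $m=10d+2$. Instruction $s$ occupies the four phases $5s-3,\dots,5s$, each of which has one mode for every $b\in\{0,1\}^J$. Every other phase has a single mode. The modes of instruction 1 with $b_1=0$ are called *stop modes*.

A mode of phase $k$ has score $k\theta-\frac12k(k+1)R$, plus an extra term if it belongs to an instruction. With $\Theta_b=\sum_{i\in J}b_i(Z_i-\frac34\kappa R)$, the extra terms and the velocities of the target are as follows.

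| phase of the instruction | extra term | $\dot Z$ |
|---|---|---|
| first | $\Theta_b$ | $0$ |
| second | $\Theta_b-Z$ | $1-\lambda$ |
| third | $\Theta_b-Z$ | $\lambda-1+\lambda'$ |
| fourth | $\Theta_b-Z$ | $0$ |

All other register velocities are zero. The velocity of $(R,\theta)$ is $(0,1)$ in phases $1,\dots,m-1$, is $(-3,-2m-1)$ in phase $m$, and is $(18,m+17)$ in phase 0.

We say that $x$ *codes $n$ with error $\vartheta$ and scale $R>0$* if
$$\theta=\tfrac32R,\qquad \Big|\frac{2^{n_j}Z_j}{\kappa R}-1\Big|\le\vartheta,\qquad |Z_{d+j}|\le\frac{\kappa R}8\qquad(1\le j\le d).$$

**Lemma 4.** *There is $C_1$, depending only on the program, with the following property. Let $x(0)$ code $n$ with error $\vartheta\le1/8$ and scale $R_*$, and let $0<E\le R_*/C_1$. Suppose that $\dot x=\sum_\alpha\xi_\tau(\alpha)f_\alpha$, where the probability vector $\xi_\tau$ charges only modes whose score is within $E$ of the largest.*

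*Then after a finite time, called a lap, $x$ codes $n'=n+F(b(n))$ with error $\vartheta+C_12^{\|n'\|}E/R_*$ and scale at least $8R_*$. Moreover:*

*(i) The lap consists of at most $C_1$ intervals, on each of which a single mode is used, and a remainder of length at most $C_1E$.*

*(ii) If $n_1=0$, no stop mode is used. If $n_1>0$, a stop mode is used alone on an interval of length $R_*/4$.*

*If the hypothesis on $\xi_\tau$ holds only on an initial part of the lap, then (i) holds for that part.*

*Proof.* We first describe the exact lap, corresponding to $E=0$. It passes through the phases $1,2,\dots,m,0,1$.

Whenever a register is tested, it differs from $\frac34\kappa R_*$ by at least $\kappa R_*/8$. The correct pattern, with $b_i=1$ exactly when $Z_i>\frac34\kappa R_*$, therefore leads the other patterns by this margin.

If the second phase of an instruction is $k$, it begins at $\theta=kR_*+Z$ and ends at $\theta=(k+1)R_*$. The third phase lasts $R_*$. So the target becomes
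$$Z+(1-\lambda)(R_*-Z)+(\lambda-1+\lambda')R_*=\lambda Z+\lambda'R_* .$$
Thus the first $d$ instructions record $b(n)$, and the last $d$ multiply $Z_j$ by $16\cdot2^{-F_j(b(n))}$. Phases $m$ and $0$ then move $(R,\theta)$ along
$$(R_*,mR_*)\to(-2R_*,-(m+1)R_*)\to(16R_*,16R_*).$$
The lap ends at $(16R_*,24R_*)$. There the point codes $n'$ with error $\vartheta$, and $|Z_{d+j}|\le\frac9{128}\kappa R$.

We check that this path does follow the largest score. All registers stay at or below $36\kappa R_*$. The best extra term of each phase therefore lies in $[-R_*/10,R_*/10]$, with one exception. A moving target may become very negative, which raises the last three phases of the current instruction equally.

For $1\le k\le m$, phase $k$ thus begins within $R_*/5$ of $\theta=kR_*$. The basic scores of phases $k$ and $k-1$ differ by $\theta-kR$. It follows that during phases $1,\dots,m-1$ every non-adjacent phase trails by at least $2R_*/5$. The same holds during phases $m$ and $0$, with adjacency understood cyclically. Indeed, it suffices to check the endpoints, and at the middle corner the basic score of phase $k$ is $-k(m-k)R_*$.

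For consecutive modes $\alpha,\alpha'$ of the lap, $y_{\alpha'}-y_\alpha$ increases under both $f_\alpha$ and $f_{\alpha'}$. The two rates are:

- $1$ and $\lambda$ on entering the second phase of an instruction;
- $1$ and $m-1$ on entering phase $m$;
- $m(m-1)/2$ and $8m(m-1)$ on entering phase $0$;
- $m-1$ and $1$ on entering phase $1$;
- $1$ and $1$ otherwise.

Every complete segment lasts at least $3R_*/5$. Hence the path follows the largest score. Moreover, between the midpoints of the segments of $\alpha$ and $\alpha'$, all other modes trail by at least $cR_*$, where $c>0$ depends only on the program.

Now let $E>0$. Suppose that $x$ is within $O(E)$ of the exact path at the start, or at the midpoint of the segment of $\alpha$. As long as this distance and $E$ are small relative to $R_*$, only $\alpha$ and $\alpha'$ can be used before the next midpoint. So $y_{\alpha'}-y_\alpha$ increases at rate at least 1.

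Until this difference reaches $-E$, only $\alpha$ is used. This moment is therefore within $O(E)$ of the exact switching time. At most $2E$ later the difference passes $E$, and then only $\alpha'$ is used. Thus the distance remains $O(E)$.

Induction over the boundedly many segments proves (i) and (ii), also for an initial part of the lap. Finally, $x$ reaches $\theta=3R/2$ within $O(E)$ of the exact endpoint. This changes each ratio $Z_i/R$ by $O(E/R_*)$, which gives the stated code when $C_1$ is large. □

## 3 TD-based policies that compute

The MDP has two parts. In the first, the logarithms of slowly vanishing value estimates play the role of the scores in Lemma 4. The second is an oscillator that repeatedly chooses a wrong action. The stop modes apply a brake to the oscillator.

Let $\omega,\eta>0$ be small rational numbers, to be fixed in Lemmas 5 and 6 respectively. Put $M_{\beta\alpha}=y_\beta(f_\alpha)-y_\alpha(f_\alpha)$.

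**States and rewards.** The states are:

- a triangle $1,2,3$;
- a pair $\beta^+,\beta^-$ for each mode $\beta$, and a brake pair $*^+,*^-$;
- a control state $\mathsf c$, a sink $\mathsf o$, and $N_0$ feeder states.

State 1 has actions $+$ and $-$. The actions at $\mathsf c$ are the modes. Every other state has one action. The rewards are $r(1,\pm)=\pm\eta^2$ and zero elsewhere.

**Transitions.** Put $\delta=\eta^7/N$, so that each row of $p$ must have mass $1-\eta^7$.

A triangle state $i$ divides this mass equally between $i$ and $i+1$ (mod 3), except that under action $\pm$ state 1 gives the fraction $(1\pm\eta)/2$ to state 2. The feeders give all their mass to $\mathsf c$, so that $\nu(\mathsf c)=1+(1-\eta^7)N_0$. The paired states and the sink give all their mass to $\mathsf o$.

For a paired state $j$ put $p_{\mathsf cj}(\alpha)=(\nu^\alpha(j)-1)/\nu(\mathsf c)$, where
$$\nu^\alpha(\beta^\pm)=2(1-\omega M_{\beta\alpha})\quad(\beta\ne\alpha),\qquad \nu^\alpha(\alpha^\pm)=\frac{2\mp\omega}{1\mp\omega},$$
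$$\nu^\alpha(*^\pm)=\begin{cases}1/(6\eta^4)&\text{if $\alpha$ is a stop mode,}\\ 1/(6\eta)&\text{otherwise.}\end{cases}$$
The remaining mass of $\mathsf c$ goes to $\mathsf o$. We take $N_0$ so large that this remainder is nonnegative. By (4), the flow at a paired state $j$ is $\sum_\alpha\xi(\alpha|\mathsf c)\nu^\alpha(j)$.

**Architecture.** For each pair put $\mathbf s_\beta=e_{\beta^+}+e_{\beta^-}$ and $\mathbf a_\beta=e_{\beta^+}-e_{\beta^-}$. Let $\mathbf 1=e_1+e_2+e_3$ and $z^\circ=2e_2-2e_3$. Let $\Pi$ be the orthogonal projection onto the zero-sum vectors supported on the triangle. Define
$$\phi=z^\circ+\eta^{-3}\big(\tfrac13\mathbf 1+\mathbf a_*\big),$$
$$H=\eta^7\Pi+\tfrac\eta3\mathbf 1\mathbf 1^\top+3\eta^8\phi\phi^\top+2\mathbf s_*\mathbf s_*^\top+\sum_{\beta\ne*}\big(\tfrac14\mathbf a_\beta\mathbf a_\beta^\top+\tfrac12\mathbf s_\beta\mathbf s_\beta^\top\big)+4\sum_ie_ie_i^\top,\tag{9}$$
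where the last sum is over $\mathsf c$, $\mathsf o$ and the feeders. Then $\Gamma=H/(24\delta)$ is rational and positive definite.

**Initial values.** Given $n$, let $x^n$ code $n$ with error 0, with all $Z_{d+j}=0$, and with scale $R_0=C_02^{\|n\|}$. Here $C_0$ is a large integer, fixed in Lemma 5. Compute rationals $a^n_\beta\in(0,1]$ such that
$$\big|\omega^{-1}\log a_\beta^n-y_\beta(x^n)+\max_\alpha y_\alpha(x^n)\big|\le\tfrac12,$$
and put $a^n=\min_\beta a^n_\beta$. Fix a rational $U_0$ within $\eta$ of
$$U^*=\frac43\cdot\frac{1+e^{-\sqrt3\pi}}{1-e^{-\sqrt3\pi}},$$
and set
$$v^n=U_0(-e_1-e_2+2e_3)+\sum_{\beta\ne*}a^n_\beta\,\mathbf a_\beta .$$
These vectors are bounded uniformly in $n$.

In Lemmas 5 and 6, $u$ is a $\zeta$-path with
$$|u(0)-v^n|\le\zeta\le\zeta_0a^n.\tag{10}$$
The constant $\zeta_0>0$ is chosen last and does not depend on $n$. We call a term *negligible* if it is bounded by $C'\zeta e^{-3\tau}$, where $C'$ depends on the construction but not on $n$.

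Write $u(\beta^\pm)=s_\beta\pm a_\beta$. Since $\eta^7\nu(\mathsf o)\ge1$, the value $u(\mathsf o)$ decays at rate at least 4 under a negligible input. It is therefore negligible. The same argument then applies to $s_*$.

**Lemma 5.** *Let $\omega$ be small and $C_0$ large. If the program does not halt on $n$, no stop mode is ever used. If it halts, stop modes are used alone on intervals of unbounded length.*

*Proof.* In this proof the $O$-constants depend only on the program. Write $\xi(\alpha)=\xi_\tau(\alpha|\mathsf c)$ and $\omega'=\omega/(2-2\omega^2)$. For the pair of a mode $\beta$ put
$$\nu_s=\frac{\nu(\beta^+)+\nu(\beta^-)}4=1-\omega\sum_\alpha\xi(\alpha)M_{\beta\alpha}+\xi(\beta)\omega\omega',$$
$$\nu_a=\frac{\nu(\beta^+)-\nu(\beta^-)}4=\xi(\beta)\omega' .$$
By (9), up to negligible terms,
$$\dot a_\beta=-\nu_sa_\beta-\nu_as_\beta,\qquad \dot s_\beta=-2(\nu_ss_\beta+\nu_aa_\beta).$$
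For $g_\beta=s_\beta/a_\beta$ this gives
$$\dot g_\beta=-\nu_sg_\beta-\nu_a(2-g_\beta^2),\tag{11}$$
$$\frac{d}{d\tau}\log a_\beta=-1+\omega\sum_\alpha\xi(\alpha)M_{\beta\alpha}-\xi(\beta)\omega'(\omega+g_\beta).\tag{12}$$

As long as
$$|g_\beta|\le2\omega,\qquad a_\beta\ge\tfrac12a^ne^{-2\tau},\tag{13}$$
the errors in (11) and (12) are at most $C'\zeta_0e^{-\tau}$. For small $\omega$, the right side of (11) points strictly inward at $g_\beta=\pm2\omega$, and the right side of (12) exceeds $-3/2$. So (13) holds forever when $\zeta_0$ is small.

Consider the greedy choice at $\mathsf c$. Up to negligible terms and a term independent of $\alpha$,
$$\tfrac14\nu(\mathsf c)\,p(\mathsf c,\alpha)u=\omega'a_\alpha+\omega\omega's_\alpha-\omega\sum_{\beta\ne*}M_{\beta\alpha}s_\beta=\omega'a_\alpha+O\big(\omega^2\max_{\beta\ne*}a_\beta\big).$$
By (10) and (13), the negligible terms fit into the last error. A mode that is used therefore has $a_\alpha\ge(1-O(\omega))\max_{\beta\ne*}a_\beta$. Hence it maximizes $\omega^{-1}\log a_\alpha$ to within a constant $C_2$ that does not depend on $\omega$.

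Define $x(0)=x^n$ and $\dot x=\sum_\alpha\xi(\alpha)f_\alpha$. Let $E(\tau)$ be $C_2$ plus the difference between the largest and the smallest of the numbers $\omega^{-1}\log a_\beta-y_\beta(x)$. Every mode that is used has a score within $E(\tau)$ of the largest, and $E(0)\le C_2+2$.

By (12), the derivative of $\omega^{-1}\log a_\beta-y_\beta(x)$ is $-\xi(\beta)(\omega'/\omega)(\omega+g_\beta)$ plus a term independent of $\beta$. Apart from the errors, therefore,
$$\dot E\le\sum_\beta\xi(\beta)|\omega+g_\beta|\le3\omega .$$
On an interval where $\beta$ alone is used, (11) becomes
$$\frac d{d\tau}(\omega+g_\beta)=-\big(\nu_s-\nu_a(g_\beta-\omega)\big)(\omega+g_\beta).$$
The decay rate is at least $1/2$. So $E$ grows by at most $6\omega$ on such an interval, *whatever its length*. For small $\zeta_0$, the errors in (11) and (12) add at most 1 to $E$ over all time.

Put $E_k=2^{k+1}(C_2+3)$. Take $\omega<1/(12C_1)$ and $C_0\ge64C_1(C_2+3)$. We claim that Lemma 4 applies to lap $k=0,1,\dots$ with tolerance $E_k$.

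Suppose that this is true for the earlier laps and that $E\le E_k/2$ at the start of lap $k$. The scale is then at least $8^kR_0\ge C_1E_k$. The coding error is at most
$$\sum_{l\ge0}\frac{C_12^{\|n\|+l+1}E_l}{8^lR_0}\le\frac18 .$$
As long as $E\le E_k$, Lemma 4(i) bounds the growth of $E$ during the lap by
$$6\omega C_1+3\omega C_1E_k+1<E_k/2 .$$
By continuity, $E<E_k=E_{k+1}/2$ throughout the lap. This proves the claim.

The successive laps thus perform the successive steps of the program. Their scales and lengths tend to infinity, and Lemma 4(ii) completes the proof. □

**Lemma 6.** *Let $\eta$ be small. Then action $-$ at state 1 is the only action that is not optimal, and the following hold.*

*(i) If no stop mode is ever used, then $u$ does not converge. Every time interval of length 20 contains one of length 1 on which only $-$ is used at state 1.*

*(ii) There is $\tau_1<\infty$ such that, on every interval where only stop modes are used at $\mathsf c$, only $+$ is used at state 1 after the first $\tau_1$ units of time.*

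*Proof.* In this proof the $O$-constants are absolute. We take $\zeta_0$ so small that negligible terms are below $\eta^{10}$, and omit them. Put
$$z=\Pi u,\qquad G=\eta^5\langle\mathbf 1,u\rangle,\qquad Y=\frac{z(2)-z(1)}2,\qquad Lz(i)=\frac{z(i+1)-z(i)}2 .$$
On zero-sum vectors, $\langle z,Lz\rangle=-\frac34|z|^2$.

The advantage of $+$ over $-$ is $2\eta^2+2(1-\eta^7)\eta Y$. Hence $\sigma=\xi(+|1)-\xi(-|1)$ satisfies
$$\sigma=\operatorname{sgn}Y\ \text{ if }|Y|\ge2\eta,\qquad \sigma=1\ \text{ if }|Y|\le\eta/2.\tag{14}$$

Solve (1) with the action at state 1 fixed to be $+$. The solution vanishes off the triangle, and its projection satisfies $Lz=O(\eta^2+\eta|z|)$. Thus $z=O(\eta^2)$ and the advantage of $+$ is positive. This solution is therefore $h$, which proves the first assertion.

On the triangle, (4) shows that $\eta^7\nu$ has total mass 3 and is invariant up to $O(\eta)$ under the irreducible doubly stochastic matrix $I+L$. So $\eta^7\nu(i)=1+O(\eta)$. Write $\mu=\eta^7\nu(1)$. Using (4) again for the first identity, we get
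$$\langle\mathbf 1,B_\xi u\rangle=\eta^{-5}(\mu\sigma-G),\qquad W:=\eta^7\Pi B_\xi u=Lz+O\big(\eta|z|+\eta^2(1+|G|)\big).$$

On the triangle and the brake pair, decompose $u$ uniquely as
$$u=w\phi+\tfrac13\eta^{-5}\bar G\,\mathbf 1+\bar z+s_*\mathbf s_*,\qquad \Pi\bar z=\bar z .$$
Then $z=\bar z+wz^\circ$ and $G=\bar G+\eta^2w$. By (9),
$$\dot w=\mu\sigma-G-\chi w+3\eta\langle z^\circ,W\rangle,\qquad \dot{\bar G}=\eta(\mu\sigma-G),\qquad \dot{\bar z}=W,\tag{15}$$
where $\chi=6\eta^2\nu(*^\pm)$.

(i) Here $\chi=\eta$. As long as $|z|\le100$, the region $|\bar G|\le2$, $|\eta w|\le4$ is invariant under (15). In this region $\dot w=O(1)$, and the derivative of $G+\eta w$ is $O(\eta)$. Also
$$\dot z=Lz+(\sigma-G-\eta w)z^\circ+O(\eta).$$
With $U=z(1)+\frac43(G+\eta w)$ we obtain
$$\dot U=Y+O(\eta),\qquad \dot Y=-\tfrac32Y-\tfrac34U+\sigma+O(\eta).\tag{16}$$

Suppose that $Y=0$ and $U=-U'$, where $U'$ lies in a fixed small neighbourhood of $U^*$. Since $U^*>4/3$, the derivative $\dot Y$ is bounded below by a positive constant for every $\sigma\in[-1,1]$. So $Y$ passes $2\eta$ in time $O(\eta)$, after which $\sigma=1$.

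The solution then stays within $O(\eta)$ of the solution of the linear equation with $\sigma=1$, whose eigenvalues are $(-3\pm\mathrm i\sqrt3)/4$. That solution has $Y>0$ for a time $4\pi/\sqrt3$ and returns to $Y=0$ at
$$U=\tfrac43+e^{-\sqrt3\pi}\big(U'+\tfrac43\big)=U^*+e^{-\sqrt3\pi}(U'-U^*).$$
Near this point $\dot Y$ is bounded above by a negative constant for every $\sigma$. So the strip $|Y|\le2\eta$ is again crossed in time $O(\eta)$.

The next half-turn is symmetric. The return map is a contraction up to $O(\eta)$, so the half-turns continue forever. They keep $|U|,|Y|\le3$, and hence $|z|<100$. The initial point is within $O(\eta)$ of $(U,Y)=(-U^*,0)$. This proves (i).

(ii) Here $\chi=\eta^{-2}$. For a large absolute constant $C_3$ put
$$\Omega=\max\Big\{\frac{|\bar G|}2,\ \frac{|w|}{4\eta^2},\ \frac{|\bar z|}{C_3\eta^2}\Big\}.$$
Suppose that $\Omega\ge1$. According to which term attains the maximum, (15) gives
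$$\frac{d|\bar G|}{d\tau}\le\eta\big(1-2+O(\eta)\big)\Omega,\qquad \frac{d|w|}{d\tau}\le\big(1+2-4+O(\eta)\big)\Omega,$$
$$\frac{d|\bar z|}{d\tau}\le\big(-\tfrac34C_3+O(1+C_3\eta)\big)\eta^2\Omega .$$
Thus $\dot\Omega\le-\eta\Omega/5$ almost everywhere on $\{\Omega\ge1\}$. As $u$ is bounded, $\Omega\le1$ after a bounded time. Then $Y=O(\eta^2)$, and $\sigma=1$ by (14). □

**Theorem 1.** *There exist a finite MDP with rational data $r$ and $q\in\mathbb Q_\delta$, a rational positive definite matrix $\Gamma$, constants $c,C>0$, and computable maps $n\mapsto v^n$ and $n\mapsto t(n)$ with the following property.*

*Run Algorithm $(\Gamma)$ from any state, with $t_0\ge t(n)$ and $v_{t_0}=v^n$. Then, with probability at least $1-C/t_0$:*

*(i) if the program halts on $n$, then $v_t\to h$ and $\bar r_T\to\psi^*$;*

*(ii) if it does not halt, then $v_t$ does not converge and $\limsup_T\bar r_T\le\psi^*-c$.*

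*Proof.* Take the MDP, the matrix and the initial values constructed above. The constant $C$ of Lemma 3 does not depend on $n$. Choose $t(n)\ge C$ with $Ct(n)^{-1/8}\le\zeta_0a^n$. This can be done computably, since $C$ and $\zeta_0$ may be taken to be fixed rationals. With probability at least $1-C/t_0$, Lemma 3 gives a $\zeta$-path satisfying (10).

Suppose that the program halts. By Lemmas 5 and 6(ii), the path uses only optimal actions on intervals of unbounded length. Lemma 2 gives $u\to h$, so $v_t\to h$. From some time on only optimal actions are used, and (5) and (2) give $\bar r_T\to\psi^*$.

Suppose that it does not halt. By Lemmas 5 and 6(i), $v_t$ does not converge. Apply Lemma 6(i) to the interval $[\tau(T)-20,\tau(T)]$. It gives a range of stages $[t',e^{24}t']$ before $T$, with $t'\ge e^{-480}T$, on which $\xi(-|1)=1$. Since $\nu\ge1$, (5) and (2) prove (ii) with $c=\delta e^{-480}D(1,-)$. □

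**Corollary 1.** *For this MDP and architecture, no algorithm that is given rational $v_{t_0}$ and $t_0$ can do either of the following:*

*(i) distinguish $P(v_t\to h)>0.99$ from $P(v_t\text{ converges})<0.01$;*

*(ii) compute the expected average reward $\psi$ to within $c/4$.*

*Proof.* Take $v_{t_0}=v^n$, and take $t_0\ge t(n)$ above a sufficiently large constant. An algorithm for (i) would decide halting.

For (ii), note that $\limsup\bar r_T\le\psi^*$ with probability 1, by (2). Fatou's lemma gives $\psi\ge\psi^*-c/8$ if the program halts, and $\psi\le\psi^*-7c/8$ if it does not. So an algorithm for (ii) would also decide halting. □

**Remark.** Replace $r(i,a)$ by $r(i,a)+p(i,a)\varphi-\varphi(i)$, for a vector $\varphi$. This translates $h$ and all $\zeta$-paths by $-\varphi$ and leaves the gaps unchanged (cf. [16]). With $\varphi=v^n$, Theorem 1 holds for the zero initial vector used in [11], the input now being coded in the rewards.

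The estimated model is not the cause of the phenomenon, which also occurs in model-free learning.

**Theorem 2.** *There exist a finite episodic MDP and a linear architecture, representing the action values of every stationary policy exactly, with the following property. For $\varepsilon$-greedy SARSA(0) with the sequences $\gamma_t,\varepsilon_t$ above, no algorithm that is given the initial weights and $t_0$ can distinguish the following cases:*

*(i) the action values converge to the optimal ones with probability above $0.99$;*

*(ii) they converge with probability below $0.01$.*

*Proof.* Apply the Remark with $\varphi=-2\eta e_2/(1-\eta^7)$. The rewards then take the form $r'(i)$, independent of the action.

Add a copy $i'$ of every state $i$. An episode starts uniformly in $S$. State $i$ has one action, pays $r'(i)$ and leads to $i'$. At $i'$, an action $a\in A(i)$ pays nothing. It leads to $j$ with probability $p_{ij}(a)$ and ends the episode with probability $N\delta$. Across episodes, the successive states in $S$ have transition law $q$. Let $t$ count these visits.

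Use the architecture
$$Q(i)=v(i),\qquad Q(i',a)=p(i,a)v,$$
with $v$ represented by $\Phi$. It contains the action values of every stationary policy. At stage $t$, SARSA adds to $v$, in succession,
$$\gamma_t\big(r'(i)+p(i,a)v-v(i)\big)\Gamma e_i\quad\text{and}\quad\gamma_t\big(v(j)-p(i,a)v\big)\Gamma p(i,a)^\top,$$
where $v(j)$ is read as 0 if the episode ends.

In the proof of Lemma 3, require (6) also for the transitions within episodes, with $p$ in place of $q$. Azuma's inequality gives the same exceptional probability. Over a block, the updates of the second kind then sum to $\frac\ell t\,O(t^{-7/24}(1+|v_t|))$, which is within the permitted error. Those of the first kind give $B_\xi$ as before. The greedy actions maximize $p(i,a)v$, so (7) is not needed.

Hence Lemma 3 holds for SARSA, and the proofs of Theorem 1 and Corollary 1(i) apply. □

Our proofs use step sizes of order $1/t$, under which the noise vanishes faster than the values that carry the computation. They also concern a prescribed initial vector. We have not settled the case of more slowly decreasing steps, nor whether convergence from all initial vectors is decidable.

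## 4 A three-state example

The oscillator alone shows how an exact architecture can defeat the policy. Keep only the triangle, with $\delta=\eta^7/3$ and the data of Table 1.

| $i$ | $a$ | $j=1$ | $j=2$ | $j=3$ | $r(i,a)$ |
|---|---|---|---|---|---|
| 1 | $+$ | $(1-\eta)/2$ | $(1+\eta)/2$ | 0 | $\eta^2$ |
| 1 | $-$ | $(1+\eta)/2$ | $(1-\eta)/2$ | 0 | $-\eta^2$ |
| 2 | | 0 | $1/2$ | $1/2$ | 0 |
| 3 | | $1/2$ | 0 | $1/2$ | 0 |

**Table 1.** The values of $p_{ij}(a)/(1-\eta^7)$ and the rewards.

Let $H$ consist of the first three terms of (9), with $\phi=z^\circ+\frac13\eta^{-3}\mathbf 1$. In the notation of Lemma 6,
$$\dot z=W+F_0z^\circ,\qquad \dot G=\eta(\mu\sigma-G)+\eta^2F_0,\qquad F_0=\mu\sigma-G+3\eta\langle z^\circ,W\rangle .$$
While $|z|\le100$, the bound $|G|\le2$ persists, and (16) holds with $U=z(1)+\frac43G$. So the proof of Lemma 6(i) applies for small $\eta$.

Start from $U_0(-1,-1,2)$. With probability at least $1-C/t_0$, the greedy action then alternates forever between $+$ and $-$, and the average reward stays bounded away from $\psi^*$. Each half-turn takes $4\pi/\sqrt3+O(\eta)$ units of the logarithmic time $\tau$. With a lookup table, which represents exactly the same functions, the algorithm is average optimal for this MDP [11].
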